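# A Square-Root Law for Learning Equilibria in Large Potential Games: Algorithm Design and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of plays needed to learn an equilibrium of a potential game grows with the number of players $n$. Payoffs lie in $[0,1]$ and are observed with noise. We propose Simultaneous Lookahead Ascent (SLA), in which the players move at the same time and track their changing payoffs by sampling at extrapolated strategies. For a fixed number of actions and a potential of range $\Delta$, SLA needs $\widetilde O(\Delta/(\sqrt k\,\epsilon^3)+\epsilon^{-2})$ plays to find a profile at which fewer than $k$ players can gain more than $\epsilon$. We prove a matching lower bound for all algorithms, up to logarithmic factors, whenever $\epsilon$, $k/n$ and $k\epsilon/\Delta$ are at most an inverse polylogarithm.

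In this regime, bringing the average gain from deviating below $\epsilon$ in an arbitrary potential game takes $\widetilde\Theta(\sqrt n/\epsilon^3)$ plays, and satisfying every player takes $\widetilde\Theta(n/\epsilon^3)$ plays. The previous bound for both tasks was $\widetilde O(n^2/\epsilon^3)$. The factors $\sqrt n$ and $n$ remain necessary when payoffs are observed exactly. A version of SLA without communication is optimal when $k=n/\mathrm{polylog}(n/\epsilon)$.

## 1 Introduction

Potential games (Monderer & Shapley, 1996) are a basic model of multi-agent learning. They include routing, load balancing, spectrum sharing, and every task in which the agents share a reward.

Such systems have many players, and payoffs have to be learned by playing. In general games this takes a number of plays exponential in $n$, even if a small constant fraction of the players may remain unsatisfied (Rubinstein, 2016).

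A potential removes the exponential cost. Song et al. (2022) let the players improve in turn and obtain an $\epsilon$-Nash equilibrium from $\widetilde O(\Delta nA/\epsilon^3)$ plays, where $A$ is the number of actions and $\Delta$ is the range of the potential. Since $\Delta$ can be of order $n$, this bound is quadratic in $n$. Their lower bound has order $\epsilon^{-2}$ and concerns pure equilibria. The optimal cost has therefore remained open. It has also remained open for the criteria suited to large populations, which bound the average incentive to deviate or the number of players who have a large one.

**Challenges:** To use fewer than $n$ plays, many players must update at once, and each update makes the payoff estimates of the others stale. A player cannot correct this with importance weights, because it does not see the others' actions. A lower bound faces a different obstacle. It must force a long sequence of small improvements and exclude mixed equilibria along the way. At the same time, no single player may change the potential by more than one.

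**Table 1.** Plays needed in $n$-player potential games with a fixed number of actions and $\Delta=n$, up to logarithmic factors. The last row holds in the regime of Corollary 5.4.

| Method | Coordination | Average player | All but $n/\mathrm{polylog}$ players | All players |
|---|---|---|---|---|
| Dong et al. (2024) | none | $\mathrm{poly}(n)\epsilon^{-5}$ | $\mathrm{poly}(n)\epsilon^{-5}$ | $\mathrm{poly}(n)\epsilon^{-5}$ |
| Song et al. (2022) | taking turns | $n^2\epsilon^{-3}$ | $n^2\epsilon^{-3}$ | $n^2\epsilon^{-3}$ |
| **Independent SLA** | none | $\sqrt n\,\epsilon^{-4}$ | $\sqrt n\,\epsilon^{-3}$ | $n^{3/2}\epsilon^{-3}$ |
| **Coordinated SLA** | one scalar per step | $\sqrt n\,\epsilon^{-3}$ | $\sqrt n\,\epsilon^{-3}$ | $n\epsilon^{-3}$ |
| **Lower bound** | unrestricted | $\sqrt n\,\epsilon^{-3}$ | $\sqrt n\,\epsilon^{-3}$ | $n\epsilon^{-3}$ |

This leads to the following question:

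*How many plays does a large potential game need to reach equilibrium, and how much is saved if a few players may remain unsatisfied?*

We show that tolerating $k$ unsatisfied players saves a factor of $\sqrt k$, and no more.

### 1.1 Summary of Contributions

1. **A sublinear upper bound:** Coordinated SLA uses $\widetilde O(A^{3/2}\Delta/(\sqrt k\,\epsilon^3)+A/\epsilon^2)$ plays (Theorem 5.1).
2. **Learning without communication:** Identical players who see only their own actions and rewards attain the $\epsilon^{-3}$ rate. They lose a factor $\sqrt{n/k}$ relative to the coordinated version (Theorem 5.2).
3. **A matching lower bound:** Every algorithm needs $\widetilde\Omega(\Delta/(\sqrt k\,\epsilon^3))$ noisy plays, and $\widetilde\Omega(\Delta/(\sqrt k\,\epsilon))$ plays with exact payoffs (Theorem 5.3).
4. **Markov potential games:** Both upper bounds extend to episodic Markov potential games with bounded distribution mismatch (Corollary 5.5).

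**Notation:** We write $[A]=\{1,\dots,A\}$ and $(z)_+=\max\{z,0\}$. The vector $e_a$ is the $a$-th standard basis vector. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of logarithms of the parameters.

## 2 Related Work

**Learning in potential games:** For independent learners with sampled rewards, Leonardos et al. (2022) obtain the rate $\epsilon^{-6}$, Ding et al. (2022) and Dong et al. (2024) obtain $\epsilon^{-5}$, and Mao et al. (2022) obtain $\epsilon^{-4.5}$. Etesami (2026) gives high-probability guarantees in approximate potential games. With exact gradients, Cen et al. (2022) and Alatur et al. (2024) show that simultaneous updates with step size of order $n^{-1/2}$ are safe in the entropic geometry. Our algorithm relies on the same phenomenon.

**Lower bounds for equilibria:** Equilibria that exempt a fraction of the players were studied by Babichenko et al. (2016). Goldberg et al. (2016) give logarithmic query bounds at constant accuracy when each player has influence $O(1/n)$ on the others. We make no such assumption. The closest lower bound is that of Babichenko & Rubinstein (2020), who prove that mixed equilibria of $n$-player potential games are hard to find at exponentially small error. We borrow two of their devices: encoding a real coordinate by a team of binary players, and exhibiting a direction that improves the potential throughout a small box. Revealing hidden directions one at a time is standard in optimization (Carmon et al., 2020; Arjevani et al., 2023). Our new ingredient is a binary tree of scales, which keeps each player's influence bounded along a very long chain.

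**Variance reduction by extrapolation:** Sampling at an extrapolated point to correct a stale gradient is due to Arnold et al. (2019). Cutkosky & Mehta (2020) combine it with normalized steps, and Fatkhullin et al. (2023) use it to avoid importance weights in policy gradient methods. We use a high-order version inside a recursive estimator of the type of Fang et al. (2018) and Shen et al. (2019). The use of a logarithmic barrier to certify approximate best responses follows Agarwal et al. (2021).

## 3 Problem Setup

**Potential games:** There are $n\ge2$ players, each with action set $[A]$, where $A\ge2$. Player $i$ has mean payoff $u_i:[A]^n\to[0,1]$. A potential $\Phi$ satisfies
$$u_i(a_i',a_{-i})-u_i(a)=\Phi(a_i',a_{-i})-\Phi(a)$$
for all $i$, $a$ and $a_i'$. Let $\mathcal G(n,A,\Delta)$ be the class of such games with $\max\Phi-\min\Phi\le\Delta$, where $\Delta>0$. Changing one action at a time shows that every potential game belongs to $\mathcal G(n,A,n)$.

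We extend $u_i$ and $\Phi$ multilinearly to mixed profiles $x=(x_1,\dots,x_n)$ and set
$$\mathrm{gap}_i(x)=\max_{a\in[A]}u_i(a,x_{-i})-u_i(x).$$

**Feedback:** In one *play*, an action profile $a$ is chosen and a reward vector $r\in[0,1]^n$ is drawn afresh with $\mathbb E\,r_i=u_i(a)$. Rewards of different players in the same play may be correlated. The lower bound allows a central learner that chooses $a$ freely and sees all of $r$. Throughout, $0<\epsilon\le1/2$.

## 4 Proposed Simultaneous Lookahead Ascent

Player $i$ stores a unit vector $\xi_i\in\mathbb R^A$, which represents the strategy $x_{ia}=\xi_{ia}^2$. It maintains an estimate $\widehat G_i$ of the scaled advantages
$$G_{ia}(\xi)=\xi_{ia}\big(u_i(a,x_{-i})-u_i(x)\big).$$
Given a number of iterations $T$ and a failure probability $\delta$, the parameters are
$$\mu=\frac{\epsilon}{4A},\qquad L=\Big\lceil\frac{600\sqrt A}{\epsilon}\Big\rceil,\qquad \eta=\frac1L,\qquad \theta=150\eta,$$
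$$p=\lceil\log_4L\rceil,\qquad \nu=\frac{\eta}{5p^2},\qquad M=\Big\lceil3p^3L\log\frac{2nAT}{\delta}\Big\rceil .$$

**Local estimation:** For a unit vector $\zeta$, the routine $\mathrm{Est}(\zeta,m)$ makes $m$ plays, each with a fresh action $a_i$ drawn from $(\zeta_a^2)_a$. It returns the average of the vectors $Y$ given by
$$Y_a=r_i\Big(\frac{\mathbf 1\{a_i=a\}}{\zeta_a}-\zeta_a\Big)\ \text{ if }|\zeta_a|\ge\nu,\qquad Y_a=0\ \text{ otherwise.}\tag{1}$$

**Choice of direction:** The player computes the *pressure* of each action,
$$P_{ia}=\widehat G_{ia}+\frac{\mu}{|\xi_{ia}|+\eta}-\mu A\xi_{ia},\tag{2}$$
and picks a maximizer $b_i$. It sets $P_i=P_{ib_i}$ if this exceeds $\theta$, and $P_i=0$ otherwise. Given a speed $\rho_i\ge0$, it considers the great circle toward $e_{b_i}$:
$$\xi_i(s)=\xi_i\cos(\rho_is)+v_i\sin(\rho_is),\qquad v_i=\frac{e_{b_i}-\xi_{ib_i}\xi_i}{\sqrt{1-\xi_{ib_i}^2}}.\tag{3}$$
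If the denominator vanishes, $v_i$ is any unit vector orthogonal to $\xi_i$.

**Normalized speeds:** Both versions of SLA ensure $\sum_i\rho_i^2\le1$. Under this condition, the payoffs along (3) have derivatives bounded independently of $n$. Thus $k$ players can each move at speed $k^{-1/2}$, which raises the potential $\sqrt k$ times faster than one player moving at unit speed.

**High-order lookahead:** The players advance only to $s=\eta$, but they sample much farther along the curve. For $j=\pm1,\dots,\pm p$, the nodes and weights are
$$s_j=\frac{j}{2p},\qquad \lambda_j=\frac{2p\,(-1)^{j+1}(p!)^2}{j\,(p-j)!\,(p+j)!}.\tag{4}$$
The weighted samples estimate the derivative of $G_i$ along the joint motion of all players. Their noise enters $\widehat G_i$ multiplied by the small step $\eta$.

**Algorithm 1 (SLA, player $i$).** Start from $\xi_i=A^{-1/2}(1,\dots,1)$. For $t=0,\dots,T-1$:

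1. If $L$ divides $t$, reset $\widehat G_i\leftarrow\mathrm{Est}(\xi_i,LM)$.
2. Compute $b_i$ and $P_i$ from (2).
3. Set the speed.
   - *Independent version:* $\rho_i=n^{-1/2}\mathbf 1\{P_i>0\}$.
   - *Coordinated version:* obtain $Z=(\sum_jP_j^2)^{1/2}$ from a server. If $Z\le\sqrt k\,\theta$, stop and output $x_i$. Otherwise set $\rho_i=P_i/Z$.
4. For $j=\pm1,\dots,\pm p$ in a fixed order, let $Y^j\leftarrow\mathrm{Est}(\xi_i(s_j),M)$.
5. Update $\widehat G_i\leftarrow\widehat G_i+\eta\sum_j\lambda_jY^j$ and $\xi_i\leftarrow\xi_i(\eta)$.

We write $\xi^t$ and $x^t$ for the profile at the start of iteration $t$. The independent version needs common parameters and a common starting time. It uses no player identities and no shared randomness.

## 5 Convergence Analysis

We use two criteria.

**Counting criterion:** For an integer $1\le k\le n$, a profile is an *$(\epsilon,k)$-equilibrium* if fewer than $k$ players have $\mathrm{gap}_i(x)>\epsilon$. The case $k=1$ is the usual $\epsilon$-Nash equilibrium.

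**Average criterion:** The *exploitability* of $x$ is $\frac1n\sum_i\mathrm{gap}_i(x)$.

**Theorem 5.1 (Coordinated).** *Run coordinated SLA on a game in $\mathcal G(n,A,\Delta)$ with $T=\lceil\Delta/(\eta\theta\sqrt k)\rceil$. It uses*
$$\widetilde O\Big(\frac{A^{3/2}\Delta}{\sqrt k\,\epsilon^3}+\frac A{\epsilon^2}\Big)$$
*plays. With probability at least $1-\delta$, it outputs a profile with $\sum_i(\mathrm{gap}_i(x)-\epsilon/2)_+\le k\epsilon/4$. This profile is an $(\epsilon,k)$-equilibrium, and for $k=n$ its exploitability is at most $\epsilon$.*

**Theorem 5.2 (Independent).** *Run independent SLA on a game in $\mathcal G(n,A,\Delta)$ with $T=\lceil10\Delta\sqrt n/(k\eta\theta)\rceil$. It uses*
$$\widetilde O\Big(\frac{A^{3/2}\Delta\sqrt n}{k\,\epsilon^3}+\frac A{\epsilon^2}\Big)$$
*plays. With probability at least $1-\delta$, at least $90\%$ of the iterates $x^0,\dots,x^{T-1}$ are $(\epsilon,k)$-equilibria.*

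An $(\epsilon,\lceil\epsilon n\rceil)$-equilibrium has exploitability at most $2\epsilon$, which gives the entry $\sqrt n\,\epsilon^{-4}$ in Table 1.

**Theorem 5.3 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Put $\Lambda=\log(n/\epsilon)$ and $K=C\Lambda^3$, and suppose that*
$$\epsilon\le1/K,\qquad k\le n/K,\qquad Kk\epsilon\le\Delta\le n.$$
*For every algorithm that uses at most*
$$\frac{c\,\Delta}{\Lambda^6\sqrt k\,\epsilon^3}$$
*plays, there is a game in $\mathcal G(n,A,\Delta)$ on which it outputs an $(\epsilon,k)$-equilibrium with probability at most $1/4$. If payoffs are observed exactly, the same holds for algorithms that use at most $c\Delta/(\Lambda^4\sqrt k\,\epsilon)$ plays.*

**Corollary 5.4 (Square-root law).** *Fix $A$, and let $n\ge K$ and $\epsilon\le1/(2K^2)$. Over all $n$-player potential games, with success probability $2/3$, the minimax number of plays is*

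- *$\widetilde\Theta(\sqrt n/\epsilon^3)$ for exploitability at most $\epsilon$, and*
- *$\widetilde\Theta(n/\epsilon^3)$ for an $\epsilon$-Nash equilibrium.*

*With exact payoffs, these tasks still require $\widetilde\Omega(\sqrt n/\epsilon)$ and $\widetilde\Omega(n/\epsilon)$ plays.*

For large $n$, this regime includes $\epsilon=\log^{-7}n$. Hence no algorithm achieves exploitability $\epsilon$ with $n^{1/2-\gamma}\mathrm{poly}(1/\epsilon)$ plays for any $\gamma>0$, even with exact payoffs.

For the next result, consider an episodic Markov game with $S$ observed states, horizon $H$ and rewards in $[0,1]$. Following Song et al. (2022), it is a Markov potential game if a function of the Markov policies, with values in $[0,\Phi_{\max}]$, records the change in a player's value under each unilateral deviation. Let $d_h^\pi(s)$ be the probability of state $s$ at step $h$ under $\pi$.

**Corollary 5.5 (Markov potential games).** *Suppose that $d_h^{\pi'}(s)\le D\,d_h^\pi(s)$ for all $h,s$ and all Markov product policies $\pi,\pi'$. Then the $(\epsilon,k)$-equilibrium guarantees of Theorems 5.1 and 5.2 hold for the Markov game. The number of episodes is given by the same bounds with $(n,\Delta,\epsilon)$ replaced by $(nSH,\ \Phi_{\max}/H,\ \epsilon/(DSH^2))$.*

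**Comparison to taking turns:** Detecting a gain of $\epsilon$ costs about $\epsilon^{-2}$ plays. A method that updates one player at a time then raises the potential by about $\epsilon$, while SLA raises it by about $\sqrt k\,\epsilon$. The hard game shows that no more is possible. Its teams of about $k$ players encode numbers at resolution $\sqrt k$, which is the size of their random fluctuations. After each move of that size, a new hidden direction has to be learned.

## 6 Discussions

**Conclusions:** For a fixed number of actions, the cost of learning an $(\epsilon,k)$-equilibrium is $\widetilde\Theta(\Delta/(\sqrt k\,\epsilon^3))$ throughout the range of Theorem 5.3. Satisfying the average player is therefore quadratically cheaper in $n$ than satisfying all of them.

**Limitations and future work directions:** (i) The bounds differ by a factor $A^{3/2}$ when the number of actions grows. (ii) The lower bound does not cover constant $\epsilon$, constant $k/n$, or $\Delta<Kk\epsilon$. (iii) The $\epsilon^{-3}$ lower bound uses noise shared within teams. Independent noise might allow a better power of $\epsilon$, although not a better power of $n$. (iv) The guarantees concern the iterates. The lookahead profiles need not be near equilibrium, so we claim no regret bound. (v) We do not know whether independent learners can avoid the factor $\sqrt{n/k}$.

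## References

- Agarwal, Kakade, Lee, Mahajan. On the theory of policy gradient methods. JMLR, 2021.
- Alatur, Barakat, He. Independent policy mirror descent for Markov potential games: scaling to large number of players. CDC, 2024.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. Math. Programming, 2023.
- Arnold, Manzagol, Babanezhad, Mitliagkas, Le Roux. Reducing the variance in online optimization by transporting past gradients. NeurIPS, 2019.
- Babichenko, Papadimitriou, Rubinstein. Can almost everybody be almost happy? ITCS, 2016.
- Babichenko, Rubinstein. Communication complexity of Nash equilibrium in potential games. FOCS, 2020.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. Math. Programming, 2020.
- Cen, Chen, Chi. Independent natural policy gradient methods for potential games. CDC, 2022.
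- Cutkosky, Mehta. Momentum improves normalized SGD. ICML, 2020.
- Ding, Wei, Zhang, Jovanović. Independent policy gradient for large-scale Markov potential games. ICML, 2022.
- Dong, Wang, Yu. Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. AISTATS, 2024.
- Etesami. High-probability Nash regret for decentralized learning in Markov α-potential games. arXiv:2609.14959, 2026.
- Fang, Li, Lin, Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- Fatkhullin, Barakat, Kireeva, He. Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. ICML, 2023.
- Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- Goldberg, Marmolejo-Cossío, Wu. Logarithmic query complexity for approximate Nash computation in large games. arXiv:1610.08906, 2016.
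- Leonardos, Overman, Panageas, Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. ICLR, 2022.
- Mao, Yang, Zhang, Başar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. ICML, 2022.
- Monderer, Shapley. Potential games. Games and Economic Behavior, 1996.
- Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
- Shen, Ribeiro, Hassani, Qian, Mi. Hessian aided policy gradient. ICML, 2019.
- Song, Mei, Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? ICLR, 2022.

## Appendix A: Theoretical Proofs

Section A.1 states two standard tools and Section A.2 proves the key lemmas for SLA. The upper bounds follow in Section A.3, the lower bound in Section A.4, and the corollaries in Section A.5.

### A.1 Technical Lemmas

**Lemma A.1 (Freedman, 1975).** *Let $X$ be a sum of martingale differences that are bounded in absolute value by $b$, and whose conditional variances sum to at most $V$. Then $\Pr(|X|\ge y)\le2\exp\big(-y^2/(2V+2by/3)\big)$.*

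**Lemma A.2.** *The weights (4) satisfy $|\lambda_j|\le2p/|j|$. Every smooth function $\varphi:\mathbb R\to\mathbb R$ satisfies*
$$\Big|\varphi'(0)-\sum_j\lambda_j\varphi(s_j)\Big|\le4^{-p}\,\frac{\sup|\varphi^{(2p+1)}|}{(2p+1)!}.$$

*Proof.* The first claim follows from $(p!)^2\le(p-j)!\,(p+j)!$. Let $q$ be the polynomial of degree at most $2p$ that interpolates $\varphi$ at $0$ and at the nodes $s_j$. Differentiating Lagrange's formula gives $q'(0)=\sum_j\lambda_j\varphi(s_j)$. The interpolation remainder gives
$$|\varphi(s)-q(s)|\le\frac{\sup|\varphi^{(2p+1)}|}{(2p+1)!}\,|s|\prod_j|s-s_j|.$$
Divide by $|s|$, let $s\to0$, and use $|s_j|\le1/2$. ∎

### A.2 Key Lemmas

The first lemma is the reason that the estimation error does not grow with $n$.

**Lemma A.3 (Smoothness).** *If $\sum_j\rho_j^2\le1$, then $\varphi(s)=G_{ia}(\xi(s))$ satisfies $|\varphi^{(r)}(s)|\le21\,r!$ for all real $s$ and all $r\ge0$.*

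*Proof.* The function $G_{ia}$ is a polynomial in $\xi$, so $\varphi$ is entire. Since $\xi_j$ and $v_j$ are real and orthonormal, for complex $s$ with $|\mathrm{Im}\,s|\le1$ we have
$$\sum_b\xi_{jb}(s)^2=1,\qquad \sum_b|\xi_{jb}(s)|^2=\cosh(2\rho_j\,\mathrm{Im}\,s)\le e^{2\rho_j^2}.$$
By the first identity, subtracting $1/2$ from every payoff leaves $\varphi$ unchanged. After this subtraction, multilinearity bounds both $|u_i(a,x_{-i}(s))|$ and $|u_i(x(s))|$ by $\frac12\prod_je^{2\rho_j^2}\le e^2/2$. Also $|\xi_{ia}(s)|\le e$. Thus $|\varphi|\le e^3<21$ on the strip. Cauchy's estimate on a disc of radius one completes the proof. ∎

**Lemma A.4 (Tracking).** *With probability at least $1-\delta$, every execution of Step 2 has $|\widehat G_{ia}-G_{ia}(\xi^t)|\le50\eta$ for all $i,a$.*

*Proof.* Consider a play in which the players use the unit vectors $\zeta=(\zeta_1,\dots,\zeta_n)$, and condition on the past. If $|\zeta_{ia}|\ge\nu$, the variable $Y_a$ in (1) has mean $G_{ia}(\zeta)$, second moment at most $1-\zeta_{ia}^2$, and absolute value at most $1/\nu$. Otherwise $Y_a=0$ and $|G_{ia}(\zeta)|\le\nu$. In both cases the bias is at most $\nu$.

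Fix $i,a,t$. Fewer than $L$ updates have occurred since the last reset. We split the error into a bias, obtained by replacing every sample by its conditional mean, and a martingale.

The reset contributes at most $\nu$ to the bias. Each update contributes three terms:

- at most $\eta\nu\sum_j|\lambda_j|\le4p^2\eta\nu$ from the bias of the samples;
- at most $21\eta\,4^{-p}\le21\eta^2$ from the derivative formula, by Lemmas A.2 and A.3;
- at most $|\varphi(\eta)-\varphi(0)-\eta\varphi'(0)|\le21\eta^2$ from Taylor's theorem.

The total bias is therefore at most $5p^2\nu+42\eta=43\eta$.

We extend the martingale by zeros if the run has stopped. Each sample has a coefficient of size at most $2p\eta/M$, so the increments are at most $4p\eta/(\nu M)=20p^3/M$. The conditional variances sum to at most
$$\frac1{LM}+\frac{L\eta^2}{M}\sum_j\lambda_j^2\le\frac{15p^2\eta}{M}.$$
By Lemma A.1, the martingale exceeds $7\eta$ in absolute value with probability at most $2\exp(-\eta M/(3p^3))\le\delta/(nAT)$. A union bound over $i,a,t$ finishes the proof. ∎

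For the next two lemmas we work on the event of Lemma A.4.

**Lemma A.5 (Simultaneous ascent).** *All coordinates of all iterates are positive, and $\sum_t\sum_i\rho_i^tP_i^t\le\Delta/\eta$, where $t$ ranges over the completed iterations.*

*Proof.* Define
$$\Psi(\xi)=\tfrac12\Phi(x)+\mu\sum_{i,a}\log(\sqrt A\,\xi_{ia}).$$
Suppose that the current iterate is positive. Take a player with $\rho_i>0$, so that $P_i>150\eta$. Put $b=b_i$ and write $\xi_{ib}=\cos\phi$ with $0<\phi<\pi/2$. Along (3), coordinate $b$ equals $\cos(\phi-\rho_is)$, and the other coordinates are multiplied by $\sin(\phi-\rho_is)/\sin\phi$.

For $0\le s\le\eta$, let
$$g_i(s)=G_{ib}(\xi(s))+\frac{\mu}{\xi_{ib}(s)}-\mu A\xi_{ib}(s).$$
We have $0<\xi_{ib}(s)\le\xi_{ib}+\eta$ and $\mu A\le1$. Lemmas A.3 and A.4 therefore give
$$g_i(s)\ge P_i-50\eta-21\eta-\eta\ge P_i/2.\tag{5}$$
If $\rho_is=\phi$ for some $s\le\eta$, then $\xi_i(s)=e_b$ and $g_i(s)=\mu(1-A)<0$, contradicting (5). So all coordinates remain positive.

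The velocity of player $i$ is $\rho_i(e_b-\xi_{ib}(s)\xi_i(s))/\sqrt{1-\xi_{ib}(s)^2}$. Moreover, $\partial\Psi/\partial\xi_{ia}=\xi_{ia}\Phi(a,x_{-i})+\mu/\xi_{ia}$. The potential property and (5) now give
$$\frac{d}{ds}\Psi(\xi(s))=\sum_{i:\rho_i>0}\frac{\rho_i\,g_i(s)}{\sqrt{1-\xi_{ib_i}(s)^2}}\ge\frac12\sum_i\rho_iP_i.$$
Thus an iteration raises $\Psi$ by at least $\frac\eta2\sum_i\rho_iP_i$. The barrier term of $\Psi$ is zero initially, and by the AM–GM inequality it is never positive. Hence $\Psi$ rises by at most $\Delta/2$ in total. ∎

**Lemma A.6 (Certificate).** *At every iteration, $\mathrm{gap}_i(x^t)\le\epsilon/2+(P_i^t)^2/\mu$.*

*Proof.* Put $\Gamma=\mathrm{gap}_i-\mu A\le1$. If $\Gamma\le0$, there is nothing to prove. Otherwise, let $a$ be a best response. Then
$$P_{ia}\ge\xi_{ia}\Gamma+\frac\mu{\xi_{ia}+\eta}-50\eta\ge(\xi_{ia}+\eta)\Gamma+\frac\mu{\xi_{ia}+\eta}-51\eta\ge2\sqrt{\mu\Gamma}-51\eta.$$
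Since $P_{ia}\le\max\{P_i,\theta\}$ and $51\eta\le\theta$, we obtain $\Gamma\le\max\{P_i,\theta\}^2/\mu$. The claim follows from $\mu A=\epsilon/4$ and $\theta^2/\mu\le\epsilon/4$. ∎

### A.3 Proof of Theorems 5.1 and 5.2 (Upper Bounds)

A run of $T$ iterations uses at most $(2p+1)MT+LM=\widetilde O(LT+L^2)$ plays. Since $L=O(\sqrt A/\epsilon)$ and $\eta\theta=150/L^2$, this gives both stated bounds. We now work on the event of Lemma A.4.

In the coordinated version, every completed iteration has $\sum_i\rho_iP_i=Z>\sqrt k\,\theta$. Completing all $T$ iterations would contradict Lemma A.5, so the algorithm stops. At that point, Lemma A.6 gives
$$\sum_i(\mathrm{gap}_i-\epsilon/2)_+\le Z^2/\mu\le k\epsilon/4.$$
A player with gap above $\epsilon$ contributes more than $\epsilon/2$ to this sum, so there are fewer than $k$ such players. For $k=n$, the exploitability is at most $3\epsilon/4$.

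In the independent version, Lemma A.6 shows that a player with gap above $\epsilon$ has $P_i>0$, and hence $P_i>\theta$. An iterate that is not an $(\epsilon,k)$-equilibrium therefore has $\sum_i\rho_iP_i\ge k\theta/\sqrt n$. By Lemma A.5, there are at most $\Delta\sqrt n/(k\eta\theta)\le T/10$ such iterates. ∎

### A.4 Proof of Theorem 5.3 (Lower Bound)

It suffices to use the two actions $\pm1$, since further actions can be copies of $+1$. We construct a random game, show that its equilibria reveal the last of a long sequence of passwords, and show that the passwords must be learned in order.

**Parameters.** Let $d=\lceil C_1\Lambda\rceil$, where the absolute constant $C_1$ is large enough that
$$d\ge\max\{160,\ 2+\log_2(n/\epsilon)\},\qquad 4d^2e^{-d/2400}\le\epsilon,\qquad (n/\epsilon)^4e^{-d/200}\le\tfrac1{100}.\tag{6}$$
Then choose $C$ so that $K\ge10^5d^3$. Put $B=d\sqrt k$, and for $\ell\ge0$ put
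$$\alpha_\ell=2^\ell\cdot32\epsilon dB,\qquad R_\ell=2(\ell+1)\alpha_\ell,\qquad B_\ell=\max\{B,R_\ell\},\qquad m_\ell=\lceil8k+2B_\ell\rceil.$$
Note that $R_\ell=2R_{\ell-1}+2\alpha_\ell$ for $\ell\ge1$.

Let $h$ be the largest integer with $R_h\le\Delta/(16d)$. The assumption $\Delta\ge Kk\epsilon$ gives $h\ge1$. Also $2^h\le n/\epsilon$, so $h+2\le d$. By maximality of $h$,
$$2^h\ge\frac{\Delta}{2048\,d^4\sqrt k\,\epsilon}.\tag{7}$$
Since $\epsilon\le1/(64d^2)$, for $\ell\le h$ we have
$$\frac{\alpha_\ell}{B_\ell}\ge\min\Big\{32d\epsilon,\ \frac1{2d}\Big\}=32d\epsilon.\tag{8}$$

**Players.** Take a complete binary tree with leaves at level $0$ and root at level $h$. Each level has a left and a right *register*. All left children at a level share its left register, and all right children share its right register. The root counts as a left child.

A register at level $\ell$ consists of $d$ *teams* of $m_\ell$ players each, and all teams are disjoint. There are at most $2d^2$ teams. The number of players used is at most
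$$2d\big[(h+1)(9k+2B)+4R_h\big]\le22d^3k+\Delta/2\le n.\tag{9}$$
The remaining players affect nothing and always receive $1/2$.

Each node $v$ has an independent uniform *password* $w_v\in\{\pm1\}^d$. If $v$ is at level $\ell$ and $y_1,\dots,y_d$ are the action sums of the teams in its register, its *overlap* is
$$c_v=\frac1d\sum_{j=1}^dw_{v,j}\,\mathrm{clip}(y_j/B_\ell),$$
where $\mathrm{clip}$ is the projection onto $[-1,1]$.

**Potential.** Let $\iota(c)=(1+c)/2$. Let $\omega$ rise linearly from $0$ to $1$ on $[0.4,0.6]$, and let $\tau$ do so on $[0.2,0.8]$. Both are constant on either side of these intervals. For a leaf $v$, set $E_v=\alpha_0\,\iota(c_v)$. For a node $v$ at level $\ell\ge1$ with left child $v^-$ and right child $v^+$, set
$$E_v=F_{v^-}+\omega(c_{v^-})F_{v^+}+\alpha_\ell\,\omega(c_{v^+})\,\iota(c_v).\tag{10}$$
For every node $v$ at level $\ell$, set
$$F_v=(1-\omega(c_v))E_v+\omega(c_v)(R_\ell-\alpha_\ell)+\alpha_\ell\,\tau(c_v).\tag{11}$$
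The potential is
$$\Phi=F_{\mathrm{root}}-16\epsilon\sum_{\text{teams}}(|y|-B_\ell)_+,$$
where $y$ and $\ell$ are the action sum and the level of the team. We also regard $\Phi$ as a function of real team sums.

Informally, the term $\iota(c_v)$ is a hint toward $w_v$. Once $\omega(c_v)=1$, the node stores the value of its whole subtree, and the registers below it can be reused.

**Lemma A.7 (Bounded influence).** *For $v$ at level $\ell$, we have $0\le E_v\le R_\ell-\alpha_\ell$ and $0\le F_v\le R_\ell$, and the sum of the first two terms of (11) is nondecreasing in $c_v$. The range of $\Phi$ is at most $\Delta$. Changing one action changes $\Phi$ by at most $1/2$. This last bound also holds if $\omega$, $\tau$ or $\iota$ is replaced by zero at any set of nodes.*

*Proof.* The bounds on $E_v$ and $F_v$ follow by induction. The first two terms of (11) equal
$$(R_\ell-\alpha_\ell)-(1-\omega(c_v))(R_\ell-\alpha_\ell-E_v).$$
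The subtracted product has two nonnegative factors that are nonincreasing in $c_v$, which proves monotonicity. By (9), the range of $\Phi$ is at most $R_h+16\epsilon(22d^3k+\Delta/2)\le\Delta$.

Changing an action at level $\ell$ moves only overlaps at that level, each by at most $t=2/(dB_\ell)$. The Lipschitz constants of $\omega,\tau,\iota$ are $5$, $5/3$ and $1/2$. So each $F_v$ at level $\ell$ moves by at most $5R_\ell t$. By (10) and $\alpha_{\ell+1}\le R_\ell$, each $E_v$ at level $\ell+1$ moves by at most $20R_\ell t$.

At higher levels, the change in $E_v$ is a combination of the changes in $E_{v^-}$ and $E_{v^+}$. The weights are $1-\omega(c_{v^-})$ and $\omega(c_{v^-})(1-\omega(c_{v^+}))$, which are nonnegative and sum to at most one. The bound $20R_\ell t$ therefore persists up to the root. Hence $\Phi$ moves by at most $40/d+32\epsilon\le1/2$. This argument uses only the ranges and Lipschitz constants of $\omega,\tau,\iota$, so it also covers the replacements. ∎

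**Rewards.** Let $a^{\oplus i}$ be $a$ with the action of player $i$ reversed, and define
$$u_i(a)=\tfrac12+\tfrac12\big(\Phi(a)-\Phi(a^{\oplus i})\big)\in[\tfrac14,\tfrac34].\tag{12}$$
This game has potential $\Phi$. Players in the same team who take the same action have the same mean payoff, and they receive one shared Bernoulli reward. These at most $4d^2$ Bernoulli variables are independent.

**Lemma A.8 (No early equilibrium).** *For any passwords, if $x$ is an $(\epsilon,k)$-equilibrium, then a profile drawn from $x$ has $c_{\mathrm{root}}\ge0.6$ with probability at least $1-\epsilon$.*

*Proof.* Let $\bar y$ be the vector of expected team sums, and let $\bar c_v$ be the overlaps evaluated at $\bar y$. Let $\mathcal N$ be the box in which every team sum is within $B_\ell/10$ of its mean. On $\mathcal N$ we have $|c_v-\bar c_v|\le0.1$ for all $v$.

We have $m_\ell\le9k+2B_\ell\le3B_\ell^2/d$. By Hoeffding's inequality and (6), with probability at least $1-\epsilon$ every team sum is within $B_\ell/20$ of its mean. On this event, the drawn profile lies in $\mathcal N$, as does every profile that differs from it in one action.

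Call $v$ *low* if $\bar c_v\le0.3$, *high* if $\bar c_v\ge0.7$, and *middle* otherwise. On $\mathcal N$, low nodes have $\omega(c_v)=0$, high nodes have $\omega(c_v)=1$, and middle nodes have $c_v\in(0.2,0.8)$. It suffices to show that the root is high. Suppose that it is not.

*Step 1: choosing a node.* Walk down from the root. At a low internal node, move to its left child if that child is not high, and otherwise to its right child if that child is not high. Stop when no such move is possible. The final node $v$, at level $\ell$, is not high. It is a middle node, a low leaf, or a low node with two high children.

All proper ancestors of $v$ are low, and all left siblings of nodes on the path are high. Substitute these values of $\omega$ into (10) and (11). The $F$-value of a high left sibling does not depend on its descendants. The $F$-value of the right sibling of a low node is multiplied by zero. So on $\mathcal N$, the only overlaps at level $\ell$ that affect $F_{\mathrm{root}}$ are those of $v$ and its sibling, and the sibling uses the other register. Moreover, $F_{\mathrm{root}}$ equals $F_v$ plus terms that are nondecreasing in $c_v$.

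On $\mathcal N$, the function $F_v$ has slope at least $\alpha_\ell/2$ in $c_v$. If $v$ is middle, this follows from the term $\alpha_\ell\tau(c_v)$ and Lemma A.7. In the other two cases, it follows from the term $\alpha_\ell\iota(c_v)$, which appears with coefficient one.

*Step 2: choosing a team.* Since $\bar c_v<0.7$, some team $j$ in the register of $v$ has $\sigma\bar y_j<0.7B_\ell$, where $\sigma=w_{v,j}$. Thus $\sigma y_j<0.8B_\ell$ throughout $\mathcal N$. Consider the slope of $\Phi$ in $\sigma y_j$. Where $\sigma y_j<-B_\ell$, it is $16\epsilon$. Where $|y_j|<B_\ell$, it is at least $\alpha_\ell/(2dB_\ell)\ge16\epsilon$, by Step 1 and (8). Changing one action moves $y_j$ by two. So each member $i$ of this team satisfies
$$\Phi(\sigma,x_{-i})-\Phi(-\sigma,x_{-i})\ge32\epsilon(1-\epsilon)-\epsilon/2>16\epsilon.$$

*Step 3: counting unsatisfied players.* Let $q_i$ be the probability that member $i$ plays $-\sigma$. Then $\mathrm{gap}_i\ge16\epsilon q_i$. Also $\sum_iq_i=(m_\ell-\sigma\bar y_j)/2\ge m_\ell/4$. Hence at least $m_\ell/8\ge k$ members have $q_i\ge1/8$, and their gaps exceed $\epsilon$. This contradicts the assumption on $x$. ∎

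**Truncated games.** Number the nodes $1,\dots,N$ in post-order (left subtree, right subtree, node), so that the root is $N=2^{h+1}-1$. For $1\le J\le N+1$, obtain $\Phi^J$ from $\Phi$ by replacing $\omega(c_v)$ and $\tau(c_v)$ by zero for all $v\ge J$. For a leaf $J$, obtain $\Phi^{J,0}$ by also replacing $\iota(c_J)$ by zero. By Lemma A.7, each of these potentials defines a game through (12), with the same reward scheme. Say that a profile *hits* $v$ if $c_v>0.1$.

**Lemma A.9 (Limited information).**

1. *If $a$ hits no node $v\ge J$, then $\Phi$ and $\Phi^J$ give the same mean payoffs at $a$.*
2. *The potential $\Phi^J$ does not depend on $w_v$ for $v>J$. For a leaf $J$, the potential $\Phi^{J,0}$ does not depend on $w_J$ either.*
3. *For a leaf $J$ and any profile, the Kullback–Leibler divergence between the reward distributions of $\Phi^J$ and $\Phi^{J,0}$ is at most $6\cdot10^5d^2\epsilon^2$.*

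*Proof.* (1) At $a$ and at every $a^{\oplus i}$, all nodes $v\ge J$ have $c_v\le0.1+2/(dB)\le0.2$. So $\omega(c_v)$ and $\tau(c_v)$ already vanish there.

(2) For $v\ge J$, the password $w_v$ enters $\Phi^J$ only through $\iota(c_v)$. For $v>J$, we claim that the coefficient of this term contains the factor $\omega(c_{v-1})$, which has been set to zero. If $v$ is internal, then $v-1=v^+$, and the factor appears in (10). If $v$ is a leaf, let $v'$ be the lowest right child among $v$ and its ancestors. Then $v-1$ is the left sibling of $v'$, and (10) multiplies $F_{v'}$ by $\omega(c_{v-1})$.

(3) The leaf $J$ and its ancestors have indices at least $J$. Therefore
$$\Phi^J-\Phi^{J,0}=\alpha_0\,\iota(c_J)\prod_v\omega(c_v),$$
where $v$ ranges over the left siblings of $J$ and of its ancestors. These factors use distinct registers. So one action changes the difference by at most $10\alpha_0/(dB)=320\epsilon$, and by (12) the mean payoffs differ by at most $160\epsilon$.

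Two Bernoulli distributions with means in $[1/4,3/4]$ have divergence at most $16/3$ times the squared difference of their means. Summing over at most $4d^2$ variables proves the claim. ∎

**Completing the proof.** Let $W=\lfloor10^{-9}(d\epsilon)^{-2}\rfloor\ge1$. Consider an algorithm that makes $Q<2^{h-1}W$ plays. Append one more play, drawn from its output.

We compare the real interaction with an ideal one that keeps a pointer, starting at $J_0=1$. If play $t$ hits $J_{t-1}$, set $J_t=J_{t-1}+1$. Otherwise, or if $J_{t-1}=N+1$, set $J_t=J_{t-1}$. The rewards of play $t$ are then drawn from $\Phi^{J_t}$.

Call play $t$ *lucky* if it hits a node greater than $J_{t-1}$. By Lemma A.9(1), the two interactions can be coupled so that their plays agree up to and including the first lucky one.

By Lemma A.9(2), the ideal interaction can postpone drawing $w_J$ until the pointer reaches $J$. So when play $t$ is chosen, the passwords beyond $J_{t-1}$ are still uniform. By Hoeffding's inequality, each of them is hit with probability at most $e^{-d/200}$. By (6), the probability of any lucky play is at most
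$$(Q+1)N\,e^{-d/200}\le(n/\epsilon)^4e^{-d/200}\le1/100.$$

Call a leaf $J$ *fast* if the pointer reaches it and leaves it within $W$ further plays. Condition on the history up to the moment the pointer reaches $J$, before $w_J$ is drawn. The next $W$ plays depend on at most $W$ new reward vectors, which come from $\Phi^J$ until $J$ is hit.

If these rewards came from $\Phi^{J,0}$ instead, the plays would be independent of $w_J$. They would then hit $J$ with probability at most $We^{-d/200}\le1/100$. By Lemma A.9(3), the chain rule and Pinsker's inequality, using $\Phi^J$ changes this probability by at most $\sqrt{3\cdot10^{-4}}<1/50$. Thus each leaf is fast with probability at most $1/20$.

If $J_Q\ge N$, the pointer has left all $2^h$ leaves. Since $Q<2^{h-1}W$, more than half of them must have been fast. By Markov's inequality, this has probability at most $1/10$. If $J_Q<N$, the appended play can hit the root only by being lucky.

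In the real interaction, the appended play therefore hits the root with probability at most $0.11$. By Lemma A.8, the output is an $(\epsilon,k)$-equilibrium with probability at most $0.11/(1-\epsilon)<1/4$. This is an average over the passwords, so it holds for some fixed game. By (7), $2^{h-1}W=\Omega(\Delta/(\Lambda^6\sqrt k\,\epsilon^3))$, which proves the first claim.

With exact payoffs, use the same coupling and suppose that $Q<2^h$. The pointer advances at most once per play, so $J_Q\le2^h<N$. The root is then hit only by a lucky play, and the second claim follows from (7) and Lemma A.8. ∎

### A.5 Proof of Corollaries 5.4 and 5.5

**Corollary 5.4.** The upper bounds are Theorem 5.1 with $\Delta=n$ and with $k=n$ or $k=1$. The lower bounds for Nash equilibrium are Theorem 5.3 with $\Delta=n$ and $k=1$.

For exploitability, put $k=\lfloor n/K\rfloor\ge n/(2K)$ and $\epsilon'=n\epsilon/k\in[\epsilon,2K\epsilon]$. A profile with exploitability at most $\epsilon$ is an $(\epsilon',k)$-equilibrium. We have $\epsilon'\le1/K$ and $Kk\epsilon'=Kn\epsilon\le n$. Replacing $\epsilon$ by $\epsilon'$ only decreases $K$, so Theorem 5.3 applies to $(\epsilon',k)$ with $\Delta=n$. It gives $\widetilde\Omega(\sqrt n/\epsilon^3)$ noisy plays and $\widetilde\Omega(\sqrt n/\epsilon)$ exact plays. ∎

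**Corollary 5.5.** Split player $i$ into $SH$ agents $(i,h,s)$. Before an episode, agent $(i,h,s)$ draws the action that player $i$ will take if state $s$ occurs at step $h$. Its reward is the total reward of player $i$ divided by $H$.

Each pair $(h,s)$ occurs at most once per episode, so a mixed profile of the agents has the same trajectory distribution as the corresponding Markov policy $\pi$. The agents therefore form a game in $\mathcal G(nSH,A,\Phi_{\max}/H)$, in which one play is one episode. Each player can simulate its own agents.

Let $\beta_{i,h}(s)\ge0$ be the largest advantage of an action of player $i$ at $(h,s)$ under $\pi$. The gap of agent $(i,h,s)$ is $d_h^\pi(s)\beta_{i,h}(s)/H$. Let $\pi_i'$ be a Markov best response of player $i$. By the performance difference identity,
$$\mathrm{gap}_i(\pi)\le\sum_{h,s}d_h^{\pi_i',\pi_{-i}}(s)\,\beta_{i,h}(s)\le DH\sum_{h,s}\mathrm{gap}_{(i,h,s)}.$$
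So a player with gap above $\epsilon$ owns an agent with gap above $\epsilon/(DSH^2)$. Applying Theorems 5.1 and 5.2 to the agents at this accuracy proves the claim. ∎
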